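# How Much Capacity Do Ternary Weights Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricting the weights of a linear classifier to $\{-1,0,1\}$ is often expected to reduce overfitting. We determine how large this effect can be on a *given* dataset. On every sample with $n$ Boolean features, the Rademacher complexity of real-weighted classifiers is at most $O(\log^{3/2}n)$ times that of ternary-weighted classifiers, and on some samples the ratio is $\Omega(\log^{3/2}n)$. For the VC dimension on the sample, the largest ratio is $\Theta(\log n)$. The upper bounds need no margin and no distributional assumption. They extend to integer features, with a logarithmic dependence on their size. We also prove a polylogarithmic comparison for sparse classifiers, and a comparison of sample complexities that holds for every distribution and every learning algorithm.

## 1. Introduction

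A linear classifier with weights in $\{-1,0,1\}$ compares the totals of two groups of features. Chevaleyre, Koriche and Zucker (2013) proposed to learn such classifiers by rounding the solution of a convex relaxation. Their motivation was metagenomics, where features measure the abundance of bacterial species. On their metagenomic data, randomized rounding gave a slightly lower test error than the real-weighted solutions, which they attribute to overfitting by the latter.

Their risk bounds cannot detect such an effect. Those bounds use the Rademacher complexity of the *scores* $\langle\mathbf c,\mathbf x\rangle$, which is the same for a set of weight vectors and for its convex hull. The complexity of the predicted *labels* has no such invariance. Moreover, the Boolean cube carries $2^{\Theta(n^2)}$ real-weighted classifiers and at most $3^n$ ternary ones. This leads to our question: on a fixed dataset, how much less can ternary weights overfit than real weights?

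Earlier work treats either the most favorable inputs or random inputs. Mertens and Engel (1997) gave linear lower bounds on the VC dimension of $\pm1$-weighted perceptrons, using specially chosen patterns. For random patterns, the capacity of real weights (Cover, 1965) has been compared with that of discrete weights by Krauth and Mézard (1989), Stojnic (2013), and Ding and Sun (2019), among others. Ustun et al. (2013) bound the risk of integer-weighted classifiers by counting them, independently of the data. Sabato et al. (2013) characterize distribution-specific sample complexity, but for real weights with a margin and a family of sub-Gaussian distributions. Rounding arguments apply to any dataset, but they only preserve labels whose margin exceeds the rounding error.

We compare the two classes on arbitrary integer data. Write $\mathcal L$ and $\mathcal T$ for the real-weighted and ternary-weighted classifiers, and $\mathcal R_S$ for the Rademacher complexity of their labels on a sample $S$. If $S$ has rank $r$ and its examples have $\ell_1$-norm at most $X_1$, we show that

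$$\mathcal R_S(\mathcal L)\le C\log(2r)\sqrt{\log(1+X_1)}\;\mathcal R_S(\mathcal T).$$

For Boolean features this has the right order:

$$\sup_S\frac{\mathcal R_S(\mathcal L)}{\mathcal R_S(\mathcal T)}=\Theta(\log^{3/2}n),\qquad \sup_S\frac{\mathrm{VC}_S(\mathcal L)}{\mathrm{VC}_S(\mathcal T)}=\Theta(\log n),\tag{1}$$

where $S$ ranges over the nonzero samples from $\{0,1\}^n$. For the subclasses with at most $k$ nonzero weights, on $m$ examples with entries bounded by $X_\infty$, we obtain

$$\mathcal R_S(\mathcal L_k)\le C\log(2k)\sqrt{\log(1+kX_\infty)\log(2mn)}\;\mathcal R_S(\mathcal T_k).$$

We do not claim that this last bound is tight.

The upper bound on the VC ratio can also be deduced quickly from the generalized Sauer lemma of Haussler and Long (1995). Shattering does not give the Rademacher bound, however. A class may shatter every set of $d$ points while any two of its members differ on only $2d$ points. Our main tool is a *packing lemma*, which produces many ternary classifiers that are far apart. Its proof maximizes an entropy functional of Brascamp–Lieb type (Carlen and Cordero-Erausquin, 2009). It then compares the maximizer with its conditional distributions, a device also used by Gowers et al. (2025). The lower bounds start from the coin-weighing phenomenon of Erdős and Rényi (1963), by which $O(n/\log n)$ subset sums determine a binary vector.

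## 2. Ternary-Weighted Linear Classifiers

**Notation.** Logarithms and entropies are in base two, and $H_2$ is the binary entropy function. The letter $C$ denotes an absolute constant that may change from line to line. A sample $S=(\mathbf x_1,\dots,\mathbf x_m)$ is a sequence in $\mathbb Z^n$, with repetitions allowed, of rank $r\ge1$. We put $X_p=\max_i\|\mathbf x_i\|_p$ and

$$L=\log\bigl(1+\min\{X_1,\,rX_\infty\}\bigr)\ge1.$$

A vector $\mathbf w$ defines the classifier $h_{\mathbf w}(\mathbf x)=\mathbb 1[\langle\mathbf w,\mathbf x\rangle>0]$. Let $\mathcal L=\mathbb R^n$ and $\mathcal T=\{-1,0,1\}^n$. Let $\mathcal L_k$ and $\mathcal T_k$ be their subsets with at most $k$ nonzero entries.

The *width* of a finite set $\mathcal F\subset\mathbb R^m$ is

$$W(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_i\sigma_if_i,$$

where the $\sigma_i$ are independent uniform signs. By Jensen's inequality, deleting coordinates cannot increase the width. For a class $\mathcal H$ of classifiers, $W_S(\mathcal H)$ and $\mathrm{VC}_S(\mathcal H)$ are the width and the VC dimension of its labelings of $S$, and $\mathcal R_S(\mathcal H)=W_S(\mathcal H)/m$. Thus the best training error on random labels has expectation $\frac12-\mathcal R_S(\mathcal H)$. Note that $\mathrm{VC}_S(\mathcal L)=r$.

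We use the following standard facts. For (F1) and (F2), see Anthony and Bartlett (1999).

- **(F1)** For fixed $\mathbf a_i\in\mathbb R^d$ and $v_i\in\mathbb R$, the labelings $(\mathbb 1[\langle\mathbf z,\mathbf a_i\rangle+v_i>0])_i$, with $\mathbf z\in\mathbb R^d$, have VC dimension at most $d$. A class of VC dimension at most $d$ has at most $\sum_{i\le d}\binom Ni$ labelings of $N$ points. For $N\ge d$ this is at most $(eN/d)^d$.
- **(F2)** Let $\mathcal F\subseteq\{0,1\}^N$ have VC dimension $d$. A subset with pairwise Hamming distances at least $\varepsilon N$ has at most $e(d+1)(2e/\varepsilon)^d$ elements (Haussler, 1995). By chaining, $W(\mathcal F)\le C\sqrt{dN}$.
- **(F3)** A set of $M$ vectors of Euclidean norm at most $a$ has width at most $Ca\sqrt{\log M}$.
- **(F4)** A set of $M$ Boolean vectors with pairwise Hamming distances at least $\Delta$ has width at least $C^{-1}\min\{\sqrt{\Delta\log M},\Delta\}$. This is the Sudakov minoration for Bernoulli processes (Talagrand, 1993).

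We also use an observation of Odlyzko (1988).

**Lemma 1.** *Let $\mathbf z$ have independent coordinates, none of which takes any value with probability greater than $\rho$. Then $\mathbf z$ satisfies $s$ given affine equations with linearly independent left-hand sides with probability at most $\rho^s$.*

*Proof.* The equations determine some $s$ coordinates from the others. Condition on the others. ∎

### 2.1. Packing Numbers

For an integer $d\ge1$, let $u(d)$ be the least number of examples lying outside a linear subspace of dimension less than $d$. Thus $u(d)\ge1$ for $d\le r$, and $u(d)=0$ otherwise. Set $\delta=2^{-14}$.

**Lemma 2 (packing lemma).** *For $1\le d\le r$, there are a subsample of $N\ge\max\{d,u(d)\}$ examples and at least $2^{d/(5000L)}$ ternary classifiers that pairwise disagree on more than $\delta N$ of these examples.*

*Proof.* Let $q=\lceil u(d)/d\rceil$. After fewer than $u(d)$ examples are removed, the rest still have rank at least $d$. We can therefore extract $q$ disjoint blocks, each made of $d$ linearly independent examples. These $N=qd$ examples form the subsample, and $i$ ranges over them below.

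Keep only $r$ features whose columns span the column space of the data matrix. This preserves linear independence among examples. For $\mathbf c\in\{0,1\}^r$, the score $F_i(\mathbf c)=\langle\mathbf c,\mathbf x_i\rangle$ takes at most $2^L$ values.

Put $\lambda=1/(5qL)$. Choose the distribution of a random $\mathbf c\in\{0,1\}^r$ so as to maximize

$$H(\mathbf c)-\lambda\sum_iH(F_i(\mathbf c)).$$

A maximizer exists by compactness. Comparison with the uniform distribution gives

$$H(\mathbf c)\ge r-\lambda NL=r-d/5.\tag{2}$$

Let $Y$ be any finite-valued random variable jointly distributed with $\mathbf c$. No conditional distribution of $\mathbf c$ given $Y$ does better than the maximizer. Averaging over $Y$ and rearranging gives

$$\lambda\sum_iI(F_i(\mathbf c);Y)\le I(\mathbf c;Y).\tag{3}$$

Call example $i$ *frozen* if $F_i(\mathbf c)$ takes some value $v_i$ with probability at least $0.9$. Suppose a block has $f$ frozen examples, and let $Z\in\{0,1\}^f$ record which of their equations $F_i(\mathbf c)=v_i$ hold. Then $H(Z)\le fH_2(0.1)\le0.47f$. By Lemma 1, applied to the uniform distribution, at most $2^{r-\|Z\|_1}$ vectors $\mathbf c$ are compatible with a given $Z$. Hence $H(\mathbf c)\le0.47f+r-0.9f$, and (2) gives $f\le d/2$. So at least $N/2$ examples are not frozen.

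Let $\mathbf c'$ and $\mathbf c''$ be independent copies of $\mathbf c$. The vector $\mathbf c-\mathbf c'$ is ternary, and its labels are $g_i=\mathbb 1[F_i(\mathbf c)>F_i(\mathbf c')]$. If $i$ is not frozen, there is a value $v$ for which $G=\mathbb P[F_i(\mathbf c)\le v]$ lies in $[0.05,0.95]$. Using $H_2(p)\ge4p(1-p)$, we get

$$\begin{aligned}H(g_i\mid\mathbf c')&\ge4\,\mathbb P[F_i(\mathbf c)>F_i(\mathbf c')\ge F_i(\mathbf c'')]\\&\ge4\,\mathbb P[F_i(\mathbf c)>v\ge F_i(\mathbf c')\ge F_i(\mathbf c'')]\ \ge\ 2(1-G)G^2\ \ge\ \tfrac1{250}.\end{aligned}$$

Therefore $\sum_iH(g_i\mid\mathbf c')\ge N/500$.

Take a maximal set $P$ of ternary labelings of the subsample with pairwise distances greater than $\delta N$. Let $\hat g\in P$ be a nearest element to $g$. By maximality, the two differ in at most $\delta N$ places.

We apply (3) with $Y=(\mathbf c',\hat g)$. Since $\mathbf c'$ is independent of $\mathbf c$, we have $I(\mathbf c;Y)=I(\mathbf c;\hat g\mid\mathbf c')\le\log|P|$. Given $\mathbf c'$, the bit $g_i$ is a function of $F_i(\mathbf c)$. So Fano's inequality yields

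$$I(F_i(\mathbf c);Y)\ge I(g_i;\hat g\mid\mathbf c')\ge H(g_i\mid\mathbf c')-H_2\bigl(\mathbb P[g_i\ne\hat g_i]\bigr).$$

By concavity of $H_2$, the sum over $i$ is at least $N/500-NH_2(\delta)\ge N/1000$. We conclude that $\log|P|\ge\lambda N/1000=d/(5000L)$. ∎

### 2.2. Rademacher Complexity

The numbers $u(d)$ bound the ternary class from below, through Lemma 2. They also bound the real class from above.

**Theorem 3.** *For every sample $S$ with integer features,*

$$\mathcal R_S(\mathcal L)\le C\log(2r)\sqrt L\;\mathcal R_S(\mathcal T)\qquad\text{and}\qquad\mathrm{VC}_S(\mathcal L)\le CL\;\mathrm{VC}_S(\mathcal T).$$

*Proof.* Apply (F4) to the packing of Lemma 2. Since $d/L\le N$ and $u(d)\le N$, we obtain

$$\sqrt{d\,u(d)}\le C\sqrt L\;W_S(\mathcal T)\qquad\text{for all }d\ge1.\tag{4}$$

Let $V_j$ be a subspace attaining $u(2^j)$. Then $V_0=\{\mathbf 0\}$, and $V_j$ contains the whole sample once $2^j>r$. Assign each nonzero example to the least $j\ge0$ for which it lies in $V_{j+1}$. Group $j$ has rank less than $2^{j+1}$. It lies outside $V_j$, so it has at most $u(2^j)$ members. Zero examples contribute nothing to the width. Bounding each group by (F1) and (F2) gives

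$$W_S(\mathcal L)\le C\sum_{j=0}^{\lfloor\log r\rfloor}\sqrt{2^ju(2^j)}.$$

The first claim now follows from (4).

For the second claim, let $t=\mathrm{VC}_S(\mathcal T)$ and take $d=r$ in Lemma 2. The packing has more than one element, so $t\ge1$. By (F2), $2^{r/(5000L)}\le e(t+1)(2e/\delta)^t$, whence $r\le CLt$. ∎

The comparison also holds when both classes may use a real threshold. It suffices to apply Theorem 3 after appending a constant feature, which increases $r$ and $X_1$ by at most one.

The next result compares sparse classes of the same sparsity.

**Theorem 4.** *For every sample $S$ with integer features and every $k\ge1$,*

$$\mathcal R_S(\mathcal L_k)\le C\log(2k)\sqrt{\log(1+kX_\infty)\log(2mn)}\;\mathcal R_S(\mathcal T_k).$$

*Proof.* Put $Q=\log(1+kX_\infty)\,W_S(\mathcal T_k)^2$. Fix $\mathbf w\in\mathcal L_k$, and apply (4) to the sample restricted to the support of $\mathbf w$. For each $j\ge0$, all but $CQ2^{-j}$ of the restricted examples form a matrix of rank less than $2^j$.

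Choosing a column basis of that matrix gives a vector with fewer than $2^j$ nonzero weights that has the same scores as $\mathbf w$ on those examples. Let $f_j$ be its labeling of all of $S$. Then $f_0=0$, and $f_J$ is the labeling of $\mathbf w$ for $J=\lfloor\log k\rfloor+1$. Moreover,

$$\|f_{j+1}-f_j\|_2^2\le CQ2^{-j}.$$

As $\mathbf w$ varies, $f_j$ takes at most $(2mn)^{2^j}$ values, by (F1). So the increments $f_{j+1}-f_j$ form a set of size at most $(2mn)^{3\cdot2^j}$. By (F3), this set has width at most $C\sqrt{Q\log(2mn)}$. Summing over $j<J$ completes the proof. ∎

### 2.3. Sample Complexity

Rademacher complexity governs uniform convergence, and a particular learner might do better. The packing lemma limits all learners. Up to a constant factor in the accuracy, which we think of as fixed, knowing that the target is ternary saves at most a logarithmic factor in examples.

**Theorem 5.** *Let $\mathcal D$ be a distribution on integer vectors of $\ell_1$-norm at most $X_1$, where $X_1\ge1$, and let $0<\varepsilon<1/2$. Suppose some learner, given $m$ examples labeled by any ternary classifier, reaches error less than $\delta\varepsilon/4$ with probability at least $1/2$. The learner may know $\mathcal D$ and may output any hypothesis. Then, for every real-weighted target, with probability at least $0.99$, every real-weighted classifier consistent with*

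$$C(m+1)\log(1+X_1)\,\varepsilon^{-1}\log(1/\varepsilon)$$

*random examples has error at most $2\varepsilon$.*

*Proof.* Let $V$ be a subspace of least dimension $d$ with $\mathcal D(\mathbf x\notin V)\le\varepsilon$. We first show that $d\le5000(m+1)\log(1+X_1)$, and may assume $d\ge1$.

Every subspace of smaller dimension misses mass greater than $\varepsilon$. The support of $\mathcal D$ is finite, so a sample $S$ whose frequencies are close enough to $\mathcal D$ has $u(d)\ge\varepsilon|S|$. We may also require each frequency to be at most twice the corresponding probability. Lemma 2 then gives a set $P$ of ternary classifiers with $\log|P|\ge d/(5000\log(1+X_1))$, any two of which disagree with probability at least $\delta\varepsilon/2$ under $\mathcal D$.

We count as in Benedek and Itai (1991). Once the unlabeled examples and the learner's coins are fixed, there are at most $2^m$ possible outputs. Each is accurate enough for at most one target in $P$. Hence $2^m\ge|P|/2$, which proves the bound on $d$.

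Finally, for a fixed target, the sets of points of $V$ misclassified by a real-weighted classifier have VC dimension at most $d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $C(d+1)\varepsilon^{-1}\log(1/\varepsilon)$ examples meet all such sets of mass greater than $\varepsilon$, with probability at least $0.99$. Points outside $V$ add at most $\varepsilon$ to the error. ∎

## 3. Tightness for Boolean Features

On Boolean data, the factor in Theorem 3 has two parts. A factor $\sqrt{\log n}$ comes from the number of bits in a score, and a factor $\log n$ comes from the number of groups. This section builds a sample on which both losses occur together.

The sample has about $\log n$ levels, which real weights can all fit at once. For ternary weights, a low-rank term hides the full rank of each level, and this costs the first factor. Using the features of one level also overwhelms the scores at the higher levels, and this costs the second.

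### 3.1. Construction

Let $\ell$ be a sufficiently large power of two, and put $\omega=2\log\ell$. Level $b\in\{1,\dots,\ell\}$ has $n_b=2^{100\ell}4^b$ features. The total is $n=\sum_bn_b\le2^{102\ell+1}$.

For $0\le j\le\min\{\omega,b-1\}$, define a set of features $K_{b,j}$ as follows. If $j<\omega$, it is level $b-j$. If $j=\omega$, it is the union of all levels up to $b-\omega$. For fixed $b$, these sets partition levels $1,\dots,b$. Put $D_{b,j}=n_b2^{-j}/\ell$, so that

$$n_b/\ell^3\le D_{b,j}\le n_b/\ell,\qquad|K_{b,j}|\le\min\{n_b,\;2n_b4^{-j}\}.\tag{5}$$

**Lemma 6.** *For $D=D_{b,j}$, there is a Boolean $n_b\times D$ matrix $A_{b,j}$ with row sums at most $2\ell^2$ and spectral norm at most $\ell^4$, in which any $2D$ rows have rank at least $D/2$.*

*Proof.* Set each entry to $1$ independently with probability $\ell^2/D$. By Chernoff's bound and (5), all row sums are at most $2\ell^2$ and all column sums are at most $2\ell^5$, except with probability $2n_be^{-\ell^2/3}=o(1)$. The spectral norm is then at most $\sqrt{4\ell^7}\le\ell^4$.

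If the rank condition fails, some $D/2$ rows span a space containing $D$ other rows. By Lemma 1, a row lies in a given space of dimension at most $D/2$ with probability at most $(1-\ell^2/D)^{D/2}\le e^{-\ell^2/2}$. So the rank condition fails with probability at most $n_b^{3D/2}e^{-\ell^2D/2}=o(1)$. ∎

Fix these matrices. Define scales by $s_{-1}=1$ and

$$s_j=\ell^{20}\,2^{8\ell2^{-j}}s_{j-1}\quad(0\le j<\omega),\qquad s_\omega=2^\ell\,\ell^{20}\,2^{8\ell2^{-\omega}}s_{\omega-1}.$$

The exponents $8\ell2^{-j}$ sum to at most $16\ell$, so $s_\omega\le2^{18\ell}$.

Let $B_{b,j}$ be a random $D_{b,j}\times n$ matrix that vanishes outside the columns $K_{b,j}$. In those columns, each entry is $1$ with probability $s_j^2/n_b$ and $0$ otherwise. All entries of all these matrices are independent. Let $\Pi_b$ be the $n_b\times n$ coordinate projection onto level $b$. The candidate examples of level $b$ are the rows of

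$$M_b=\Pi_b+\sum_jA_{b,j}B_{b,j}.$$

### 3.2. Labelings of One Level

We allow ternary classifiers an arbitrary threshold $\theta$, which only strengthens the result. The entries of $M_b\mathbf c$ are integers of absolute value at most $n^2$. So it suffices to consider the $2n^2+2$ integer thresholds in $[-n^2-1,n^2]$.

Level $a$ is *active* for $\mathbf c\in\mathcal T$ if $\mathbf c$ has at least $n_a/\ell^5$ nonzero weights there. Let $a(\mathbf c)$ be the first active level, or $\ell+1$ if there is none. The number of ternary vectors on levels $1,\dots,b$ with no active level is at most

$$(2e\ell^5)^{2n_b/\ell^5}\le2^{n_b/\ell^4}.\tag{6}$$

**Lemma 7.** *With probability $1-o(1)$ as $\ell\to\infty$, the following hold.*

1. *At least $3n_b/4$ rows of each $M_b$ are Boolean.*
2. *For all $1\le a\le b\le\ell$, the labelings $\mathbb 1[M_b\mathbf c>\theta]$ with $\mathbf c\in\mathcal T$, $a(\mathbf c)=a$ and $\theta\in\mathbb R$ have VC dimension less than $30D_{b,j}$, where $j=\min\{b-a,\omega\}$.*

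*Proof.* An entry of $A_{b,j}B_{b,j}$ is a sum of at most $2\ell^2$ independent Bernoulli variables, each of mean at most $p=2^{36\ell}/n_b$. A given row of this product has an entry above $1$ with probability at most $n_b(2\ell^2p)^2\le4\ell^42^{-28\ell}$. It overlaps the same row of $\Pi_b$ with probability at most $2\ell^2p$. The sets $K_{b,j}$ are disjoint, so a row of $M_b$ fails to be Boolean with probability at most $2^{-\ell}$. Markov's inequality and a union bound over $b$ prove the first claim.

For the second claim, fix $a\le b$. Drop the index $b$ from $A$, $B$ and $K$, and write $D=D_{b,j}$. Decompose

$$M_b\mathbf c-\theta\mathbf 1=A_jB_j\mathbf c+\mathbf v+\boldsymbol\eta,$$

where

$$\mathbf v=\sum_{t>j}A_tB_t\mathbf c+\sum_{t<j}A_t(\mathbb EB_t)\mathbf c-\theta\mathbf 1,\qquad\boldsymbol\eta=\Pi_b\mathbf c+\sum_{t<j}A_t(B_t-\mathbb EB_t)\mathbf c.$$

*The vector $\mathbf v$ takes few values.* The sets $K_t$ with $t>j$ consist of levels below $a$, which are inactive. The vector $(\mathbb EB_t)\mathbf c$ depends only on the sum of $\mathbf c$ over $K_t$. By (5) and (6), $\mathbf v$ ranges over a set $\mathcal V$ with

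$$|\mathcal V|\le2^{n_b/\ell^4}(2n+1)^\omega(2n^2+2)\le2^D.$$

This set is independent of $B_j$.

*The vector $\boldsymbol\eta$ is small on most rows.* We use the matrix Bernstein inequality (Tropp, 2012). Consider a $d_1\times d_2$ matrix with independent centered entries bounded by $1$, whose variances sum to at most $s^2$ in each row and each column. Its norm exceeds $y$ with probability at most $(d_1+d_2)\exp(-y^2/(2s^2+2y/3))$.

It follows that $\|B_t-\mathbb EB_t\|\le\ell s_t$, except with probability $2n_be^{-\ell^2/3}$ for each $t$. In that case, for every $\mathbf c\in\mathcal T$,

$$\|\boldsymbol\eta\|_2\le(1+\omega\ell^5s_{j-1})\sqrt{n_b}\le\ell^6s_{j-1}\sqrt{n_b}.$$

Put $\tau=\ell^8s_{j-1}$. Then at most $n_b/\ell^4\le D$ rows have $|\eta_i|>\tau$.

*The remaining part is large on most rows.* Fix the restriction of $\mathbf c$ to $K_j$. This set contains level $a$, so at least $n_a/(2\ell^5)$ of these weights are nonzero and of the same sign.

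The coordinates of $\mathbf z=B_j\mathbf c$ are independent integers. Up to sign, each is a binomial variable of mean at least $\mu=s_j^2n_a/(2\ell^5n_b)$, with success probability at most $1/2$, plus an independent term. Its largest atom $\rho$ is therefore at most $C/\sqrt\mu$. We have $n_a/n_b\ge\ell^{-4}$ if $j<\omega$, and $n_a/n_b\ge4^{-\ell}$ if $j=\omega$. In both cases, the definition of $s_j$ gives

$$\tau\rho\le\ell^{-7}\,2^{-8\ell2^{-j}}.\tag{7}$$

Suppose that $2D$ rows satisfy $|(A_j\mathbf z+\mathbf v)_i|\le\tau$. By Lemma 6, they include $D/2$ linearly independent rows of $A_j$. For fixed $\mathbf v$ and a fixed set of such rows, each integer $(A_j\mathbf z)_i$ has at most $3\tau$ admissible values. By Lemma 1, all are admissible with probability at most $(3\tau\rho)^{D/2}$.

Condition on $\mathcal V$ and take a union bound. By (5), there are at most

- $(2e\ell^3)^{D/2}$ sets of rows,
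- $4^{D/2}$ vectors $\mathbf v$, and
- $3^{|K_j|}\le3^{2D\ell2^{-j}}\le(2^{8\ell2^{-j}})^{D/2}$ restrictions of $\mathbf c$.

By (7), the total probability is at most $(24e\ell^{-4})^{D/2}$. All the failure probabilities above remain $o(1)$ when summed over $a$, $b$ and $t$.

*Counting labelings.* Outside these events, each labeling in the second claim differs on at most $3D$ rows from $\mathbb 1[A_j\mathbf z+\mathbf v>0]$, for some $\mathbf z\in\mathbb R^D$ and $\mathbf v\in\mathcal V$. By (F1), the number of labelings of any $30D$ rows is at most

$$2^D(30e)^D(10e)^{3D}<2^{30D}.$$

So no set of $30D$ rows is shattered. ∎

### 3.3. Lower Bounds

**Theorem 8.** *For every sufficiently large $n$, there is a sample $S$ of at most $n^2$ points of $\{0,1\}^n$ such that*

$$\mathcal R_S(\mathcal L)\ge C^{-1}\log^{3/2}n\cdot\mathcal R_S(\mathcal T)>0\qquad\text{and}\qquad\mathrm{VC}_S(\mathcal L)\ge C^{-1}\log n\cdot\mathrm{VC}_S(\mathcal T).$$

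*This remains true if the ternary classifiers may use any real threshold.*

*Proof.* It suffices to treat $n=\sum_bn_b$. For other $n$, take the largest $\ell$ that fits and pad with zero features. In either case $\ell=\Theta(\log n)$.

Fix matrices satisfying Lemma 7. On the features of level $b$, the matrix $M_b$ is the identity plus a matrix of rank at most $n_b/\ell$. So it has rank at least $3n_b/4$ there. We can therefore keep $n_b/2$ Boolean rows of $M_b$ whose restrictions to level $b$ are linearly independent. Since $M_b$ vanishes on higher levels, all $n/2$ kept rows are linearly independent.

Form $S$ by repeating each kept row of level $b$ exactly $q_b=16^{\ell-b}$ times. The number $T=n_b\sqrt{q_b}=2^{102\ell}$ does not depend on $b$. Level $b$ has $m_b=T^2/(2n_b)$ examples, and $m\le2^{-100\ell}T^2\le n^2$.

Real weights can label the distinct rows arbitrarily. A row repeated $q$ times contributes $\mathbb E\max\{0,\sigma_1+\dots+\sigma_q\}\ge\sqrt q/C$ to the width. Hence

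$$W_S(\mathcal L)\ge\ell T/C.\tag{8}$$

For $1\le a\le\ell+1$, let $Z_a$ be the maximum of $\sum_i\sigma_if_i$ over the labelings $f$ given by ternary vectors with $a(\mathbf c)=a$ and arbitrary thresholds. We bound $\mathbb EZ_a$ level by level.

- If $b=a+j$ with $0\le j<\omega$, Lemma 7 and (F2) bound the width on level $b$ by $C\sqrt{D_{b,j}m_b}\le CT2^{-j/2}\ell^{-1/2}$.
- If $b\ge a+\omega$, the same argument gives $CT2^{-\omega/2}\ell^{-1/2}=CT\ell^{-3/2}$.
- If $b<a$, then by (6) there are at most $2^{n_b/\ell^4}(2n^2+2)\le2^{n_b/\ell^3}$ labelings of level $b$. By (F3), their width is at most $CT\ell^{-3/2}$.

Summing over $b$ gives $\mathbb EZ_a\le CT/\sqrt\ell$. Changing one sign changes $Z_a$ by at most $2$, so $\operatorname{Var}Z_a\le m$ by the Efron–Stein inequality. Consequently,

$$W_S(\mathcal T)\le\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+(\ell+1)\sqrt m\le CT/\sqrt\ell.$$

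Together with (8), this gives a ratio of at least $\ell^{3/2}/C$. Also $W_S(\mathcal T)>0$, by Theorem 3.

On level $b$, the ternary labelings form a union of $\ell+1$ classes, each of VC dimension at most $30n_b/\ell$. By (F1), this union has VC dimension at most $Cn_b/\ell$. Summing over levels gives $\mathrm{VC}_S(\mathcal T)\le Cn/\ell$, whereas $\mathrm{VC}_S(\mathcal L)=n/2$. ∎

On Boolean samples, $r\le n$ and $L\le\log(n+1)$. So Theorems 3 and 8 prove (1).

The logarithm in Theorem 5 is needed as well. Under the uniform distribution on the distinct rows above, $O(n/\log n)$ examples suffice to learn ternary targets to any fixed accuracy. Real-weighted targets realize all labelings of these rows, so learning them to a small constant error takes $\Omega(n)$ examples.

## 4. Examples

We illustrate the scope of Theorem 3 on three kinds of data.

### 4.1. Metagenomic Data

Suppose relative abundances are obtained by dividing each individual's read counts by their total. Rescaling an example by a positive number changes none of its labels. So Theorem 3 applies with $X_1$ equal to the largest number of reads, however the species are correlated. The statement is asymptotic: our constants are too large to be informative for the 38 individuals studied by Chevaleyre et al. (2013).

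### 4.2. Large Counts

The dependence on the size of the features cannot be removed. Take $\mathbf x_i=\mathbf e_i+\mathbf v$ for $1\le i\le n$, where $\mathbf v=(2,4,\dots,2^n)$. The data matrix has determinant $1+\sum_jv_j$, so real weights shatter the sample.

Every nonzero ternary $\mathbf c$ has $|\langle\mathbf c,\mathbf v\rangle|\ge2$, so it gives all examples the same label. Here $L=\Theta(n)$. The VC ratio is $n=\Theta(L)$, and the Rademacher ratio is $\Theta(\sqrt n)=\Theta(\sqrt L)$. In particular, no bound polylogarithmic in $n$ holds for arbitrary real features.

### 4.3. M-of-N Rules

Negative weights cannot be removed either. The Boolean examples $\mathbf x_i=\mathbf e_1+\dots+\mathbf e_i$ are linearly independent, so $\mathcal R_S(\mathcal L)=1/2$. With weights in $\{0,1\}$, the scores are nondecreasing in $i$. Even with a free threshold, such classifiers have VC dimension $1$ and Rademacher complexity $O(n^{-1/2})$ on this sample.

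Thus $M$-of-$N$ rules without negated conditions can have polynomially less capacity than real weights. Once negated conditions are allowed, these rules include all ternary classifiers, and Theorem 3 limits the loss to a factor $O(\log^{3/2}n)$.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

Y. Chevaleyre, F. Koriche, and J.-D. Zucker. Rounding methods for discrete linear classification. In *Proceedings of ICML*, pages 651–659, 2013.

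T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. In *Proceedings of STOC*, 2019.

P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8, 1963.

W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201, 2025.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 71, 1995.

W. Krauth and M. Mézard. Storage capacity of memory networks with binary couplings. *Journal de Physique*, 50, 1989.

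S. Mertens and A. Engel. Vapnik–Chervonenkis dimension of neural networks with binary weights. *Physical Review E*, 55:4478–4488, 1997.

A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory A*, 47, 1988.

S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14, 2013.

M. Stojnic. Discrete perceptrons. arXiv:1306.4375, 2013.

M. Talagrand. Regularity of infinitely divisible processes. *Annals of Probability*, 21, 1993.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

B. Ustun, S. Tracà, and C. Rudin. Supersparse linear integer models for interpretable classification. arXiv:1306.6677, 2013.
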